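# On exact semidefinite counterparts of linear least squares problems affected by data uncertainty and implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares problems whose data are uncertain and whose solution is implemented with an error of bounded Euclidean norm. Pınar and Arıkan derived approximate semidefinite counterparts for three models of data uncertainty. We prove that exact counterparts exist. This holds for Frobenius norm perturbations when the nominal matrix has full column rank, and for row-wise Euclidean perturbations of positive radii under an explicit genericity condition. The third case, interval perturbations, is elementary. In the first two cases the size of the program depends on the data, and we do not bound it. The main tool is a uniform degree bound for sums of squares certificates on a compact set. It applies to compact families of nonnegative polynomials of bounded degree whose zeros are isolated regular points with Hessian nullity at most one. In contrast, when five groups of rows have separate Frobenius norm bounds, an exact semidefinite counterpart of any size can fail to exist.

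*AMS classification:* 90C22; 90C17; 14P10; 65F20

*Keywords:* Least squares; Data perturbations; Implementation errors; Semidefinite representation; Sums of squares

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be the nominal data of the problem $\min_x\|Ax-b\|$. Suppose that the true data differ from $(A,b)$ by an unknown element $(\Delta A,\Delta b)$ of a compact set $\mathcal U$. Suppose also that the vector put to use is $x+\Delta x$, where $\|\Delta x\|\le\epsilon$ and $\epsilon>0$. The worst-case residual is then

$$F(x)=\max_{\|\Delta x\|\le\epsilon,\ (\Delta A,\Delta b)\in\mathcal U}\|(A+\Delta A)(x+\Delta x)-(b+\Delta b)\|.\tag{1}$$

We ask whether the constraint $F(x)\le t$ can be expressed by finitely many linear matrix inequalities (LMIs) with no conservatism.

Each source of error is well understood by itself. Norm-bounded data perturbations lead to a second-order cone program [6,7]. Implementation errors lead to a single LMI [13], and even to a conic quadratic system [1]. For a scalar linear inequality, the two can be treated together by Hildebrand's description of Lorentz-positive maps [2,10]. Problem (1) was posed by Pınar and Arıkan [16], who gave approximate counterparts for three choices of $\mathcal U$. Already in their Frobenius norm model, the inner maximization is a nonconvex problem with several quadratic constraints. Problems of this kind can be solved to any accuracy in polynomial time when the number of constraints is fixed [3], but their standard semidefinite relaxations are not tight; see [4] for recent work. Convexity of $F$ does not settle the question either, since convex semialgebraic sets need not have semidefinite representations [19].

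Our main results are Theorems 3 and 4. They give exact counterparts for the Frobenius norm model when $A$ has full column rank, and for the row-wise model with positive radii when no eigenvector of $A^{\mathrm T}A$ is orthogonal to $A^{\mathrm T}b$. Both are existence results: we show that a finite level of an explicit hierarchy is exact, but we do not estimate the level. Theorem 6 shows that the conclusion fails for a model lying between these two.

The proofs rest on Theorem 2, which is independent of least squares. For a single polynomial, certificates of the kind it provides follow from Scheiderer's local-global principle [17]. A semidefinite representation, however, requires one degree for a whole family [12]. Degree bounds and finite convergence are known under nondegeneracy or curvature assumptions [9,11,14,15], and uniform bounds are known on compact nonsingular curves [18]. Theorem 2 allows arbitrary dimension together with one degenerate direction, of any finite order, at each zero. This degeneracy is what arises when two worst-case errors merge as $x$ moves.

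Section 2 develops the method and applies it to the three models of [16]. Section 3 contains the negative result.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\circ$ is the entrywise product. The nullity of a Hessian is the dimension of its kernel.

## 2. The exact robust counterpart methodology

We maximize over the data first. With

$$G(y)=\max_{(\Delta A,\Delta b)\in\mathcal U}\|(A+\Delta A)y-(b+\Delta b)\|,$$

we have $F(x)=\max_{\|u\|\le\epsilon}G(x+u)$, and both functions are convex.

**Definition 1.** A set is *semidefinite representable* if it is a linear image of the solution set of an LMI. Problem (1) has an *exact semidefinite counterpart* if $\{(x,t):F(x)\le t\}$ is semidefinite representable.

In [16] the order is reversed. For fixed data $(A',b')$, Lewis [13] showed that $\max_{\|u\|\le\epsilon}\|A'(x+u)-b'\|\le t$ if and only if some $\mu$ satisfies

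$$\begin{bmatrix}tI&A'x-b'&\epsilon A'\\(A'x-b')^{\mathrm T}&t-\mu&0\\\epsilon A'^{\mathrm T}&0&\mu I\end{bmatrix}\succeq0.\tag{2}$$

The programs of [16] approximate the requirement that one $\mu$ serve all admissible $(A',b')$. That requirement is already stronger than $F(x)\le t$, because it implies

$$G(x+\epsilon v)^2\le t(t-\mu+\mu\|v\|^2)\quad\text{for all }v.\tag{3}$$

For example, let $A=b=(1,0)^{\mathrm T}$ and let $\mathcal U$ be the unit Frobenius ball, so that $G(y)=|y-1|+\sqrt{1+y^2}$. For $x=\epsilon=2/3$ we have $F(x)=G(0)=G(4/3)=2$. With $t=2$, inequality (3) would be tight at $v=\pm1$ and would force $G'(0)=-G'(4/3)$. These derivatives are $-1$ and $9/5$.

We therefore replace constant multipliers by polynomial ones.

### 2.1. Certificates of bounded degree

Consider a compact set

$$Z=\{v\in\mathbb R^d:h_1(v)=\dots=h_r(v)=0,\ k_1(v)\ge0,\dots,k_l(v)\ge0\}$$

defined by polynomials, with $r<d$. Let $T_D$ be the cone of polynomials

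$$\sum_{J\subseteq\{1,\dots,l\}}\sigma_J\prod_{j\in J}k_j+\sum_{i=1}^r q_ih_i,$$

where the $\sigma_J$ are sums of squares and all $\sigma_J$, $q_i$ have degree at most $D$. Its members are nonnegative on $Z$. Writing each $\sigma_J$ through a Gram matrix shows that $T_D$ is semidefinite representable. We use the following result of Schmüdgen [20].

**Theorem 1.** *Every polynomial that is positive on $Z$ belongs to some $T_D$.*

One $D$ then serves a neighborhood of that polynomial in any finite-dimensional space containing it. To see this, apply Theorem 1 to the vertices of a small simplex around the polynomial.

**Definition 2.** A nonnegative function on a manifold is *mild* if it has finitely many zeros, is smooth near them, and has a Hessian of nullity at most one at each. A polynomial that is nonnegative on $Z$ is *mild on $Z$* if the same holds and, at each of its zeros in $Z$, all $k_j$ are positive and the gradients of the $h_i$ are linearly independent.

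**Theorem 2.** *Let $\mathcal K$ be a compact subset of a finite-dimensional space of polynomials. If every member of $\mathcal K$ is mild on $Z$, then $\mathcal K\subseteq T_D$ for some $D$.*

**Proof.** By compactness it suffices to treat the members of $\mathcal K$ near a given $f_0\in\mathcal K$. Parametrize the space affinely as $f(\xi,\cdot)$, with $f(0,\cdot)=f_0$. Call $\xi$ *feasible* if $f(\xi,\cdot)\ge0$ on $Z$. Let $\Lambda$ be the ring of convergent real power series in $\xi$. For $\zeta\in\mathbb R^d$, let $\mathcal O_\zeta$ be the ring of such series in $\xi$ and $v-\zeta$.

Call $p\in\Lambda[v]$ *certified* if there is a $D$ such that $p(\xi,\cdot)\in T_D$ for all sufficiently small feasible $\xi$. Squares, the $\pm h_i$ and the $k_j$ are certified, and so are sums and products of certified elements. By the remark after Theorem 1, $p$ is certified whenever $p(0,\cdot)>0$ on $Z$. We must show that $f$ is certified, and we may assume that $f_0$ has a zero in $Z$.

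*Step 1: the local form.* Let $\zeta$ be such a zero. Choose an affine function $\tau(v)$ that vanishes at $\zeta$ and cuts out a hyperplane of the tangent space on which the Hessian of $f_0|_Z$ is positive definite. The analytic Morse lemma, with parameters $(\xi,\tau)$, gives $\eta_i\in\mathcal O_\zeta$ such that $(\tau,\eta)$ are local coordinates on $Z$ and

$$f\equiv\sum_i\eta_i^2+\psi(\xi,\tau)\pmod{h_1,\dots,h_r}.$$

The zero is isolated, so $\psi(0,\cdot)$ vanishes at $0$ to a finite order, which is even. By Weierstrass preparation, $\psi=UP_\zeta$. Here $U(0,0)>0$, and $P_\zeta\in\Lambda[\tau]$ is monic and reduces to an even power of $\tau$ at $\xi=0$.

For small feasible $\xi$, the polynomial $P_\zeta(\xi,\cdot)$ is nonnegative on a fixed open interval that contains all its real roots. It is therefore nonnegative on $\mathbb R$, and so is a sum of two squares. Thus $P_\zeta$, viewed in $\Lambda[v]$, is certified.

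Let $I_\zeta\subset\mathcal O_\zeta$ be the ideal generated by the $h_i$, the products $\eta_i\eta_j$, and $P_\zeta$. By Weierstrass division, $M=\mathcal O_\zeta/I_\zeta$ is a finitely generated $\Lambda$-module. Each $v_j-\zeta_j$ is nilpotent in the finite-dimensional local algebra $M/(\xi)M$. By the Cayley–Hamilton theorem, $I_\zeta$ then contains a monic polynomial in $\Lambda[v_j]$ that reduces to a power of $v_j-\zeta_j$ at $\xi=0$. Let $\chi_j$ be the product of these polynomials over all zeros $\zeta$.

*Step 2: a global identity.* Let $\Xi\subset\mathbb R^d$ be the finite grid of common zeros of $\chi_1(0,\cdot),\dots,\chi_d(0,\cdot)$. It contains the zeros of $f_0$ in $Z$. Put $\tilde f=f-\sum_j\chi_j^2$. We claim that, at each $\zeta\in\Xi$, the germ of $\tilde f$ is a finite sum of terms $a^2\pi$ with $a\in\mathcal O_\zeta$ and $\pi$ certified.

Every germ is a difference of two squares, so all multiples of the $h_i$ have this form. There are three cases.

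- Suppose that $\zeta\in Z$ and $f_0(\zeta)=0$. Then $\chi_j\in I_\zeta$ and $\chi_j(0,\zeta)=0$. Modulo the $h_i$, we get $\tilde f\equiv\eta^{\mathrm T}Q\eta+\tilde UP_\zeta$, with $Q$ symmetric, $Q(0,\zeta)=I$ and $\tilde U(0,\zeta)>0$. Take the Cholesky factor of $Q$ and the square root of $\tilde U$.
- Suppose that $\zeta\in Z$ and $f_0(\zeta)>0$. Then $\tilde f$ is a square.
- Suppose that $\zeta\notin Z$. Then some $\pi$ among the $\pm h_i$ and $k_j$ is negative at $\zeta$. Hence $-1=a^2\pi$ for some germ $a$, and every germ has the required form.

Let $\mathfrak c$ be the ideal of $\Lambda[v]$ generated by $\chi_1^3,\dots,\chi_d^3$. The natural map

$$\Lambda[v]/\mathfrak c\longrightarrow\prod_{\zeta\in\Xi}\mathcal O_\zeta/\mathfrak c\mathcal O_\zeta$$

is an isomorphism. Indeed, each $\chi_j$ is a product of Weierstrass polynomials centered at distinct real points. These factors are pairwise comaximal, since their resultants are units of $\Lambda$. The Chinese remainder theorem splits the left side over $\Xi$, and Weierstrass division in each variable identifies the factors.

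For each term $a^2\pi$ found at $\zeta$, replace $a$ by a polynomial that is congruent to $a$ at $\zeta$ and to $0$ at the other points of $\Xi$. The sum $p_0$ of all the resulting terms is certified, and $\tilde f-p_0\in\mathfrak c$. Hence

$$f=\sum_{j=0}^dc_jp_j,\qquad c_0=1,\qquad p_j=\chi_j^2,\quad c_j=1+a_j\chi_j\quad(j\ge1),$$

with $a_j\in\Lambda[v]$. Each $p_j$ is certified, and each $c_j(0,\cdot)$ equals $1$ at the zeros of $f_0$ in $Z$.

*Step 3: positive coefficients.* This step is a version of the Basic Lemma discussed in [5]. Put $q=\sum_jp_j$, choose $C>\max_Zq(0,\cdot)$, and set

$$\theta=1-q/C,\qquad R=(1+\theta+\dots+\theta^{k-1})/C.$$

Since $Rq=1-\theta^k$, we have

$$f=\sum_j(c_j\theta^k+Rf)\,p_j.\tag{4}$$

At $\xi=0$ we have $0<\theta\le1$ and $R\ge1/C$ on $Z$. The $j$th coefficient in (4) is therefore positive wherever $c_j>0$. On the compact subset of $Z$ where $c_j\le0$, the function $f_0$ is positive, and hence so is $q$. On that subset $\theta^k\to0$ uniformly, while $Rf_0\ge f_0/C$.

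Thus, for large $k$, all coefficients in (4) are positive on $Z$ at $\xi=0$. They are certified, and so is $f$. □

To apply Theorem 2, suppose that

$$G(y)=\max_{\sigma\in\Sigma}\ \max_{\omega\in\Omega}\ \bigl[g_\sigma(\omega)^{\mathrm T}y+e_\sigma(\omega)\bigr],\tag{5}$$

where $\Sigma$ is finite, $\Omega$ is a product of unit spheres with $\dim\Omega\ge1$, and $g_\sigma,e_\sigma$ are polynomial. Put

$$Z_\sigma=\{(\omega,\rho):\omega\in\Omega,\ \rho^2=\|g_\sigma(\omega)\|^2,\ \rho\ge0\},$$

and let $T_D^\sigma$ be the corresponding cones. Maximizing over $u$ first shows that $F(x)\le t$ holds exactly when $t-g_\sigma^{\mathrm T}x-e_\sigma-\epsilon\rho$ is nonnegative on $Z_\sigma$ for every $\sigma$. Hence the LMI system

$$t-g_\sigma^{\mathrm T}x-e_\sigma-\epsilon\rho\in T_D^\sigma,\qquad\sigma\in\Sigma,\tag{6}$$

implies $F(x)\le t$ for every $D$.

We shall use the following elementary fact. If the Hessian at a minimizer is positive definite in one group of variables, then local minimization over that group preserves the nullity, because the new Hessian is a Schur complement.

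**Proposition 1.** *Let $G$ have the form (5), satisfy $G(y)\ge\kappa\|y\|$ for some $\kappa>0$, and be constant on no ball. Assume the following for every $\sigma$.*

*(a) If $x\ne0$, every $\omega$ at which $g_\sigma(\omega)^{\mathrm T}x$ attains $\max_{\sigma',\omega'}g_{\sigma'}(\omega')^{\mathrm T}x$ is a nondegenerate maximizer on $\Omega$.*

*(b) For every $x$, the function $\Psi(\omega,u)=F(x)-g_\sigma(\omega)^{\mathrm T}(x+u)-e_\sigma(\omega)$ is mild on $\Omega\times\{\|u\|=\epsilon\}$.*

*Then, for some $D$, system (6) is equivalent to $F(x)\le t$ for all $(x,t)$.*

**Proof.** Let $B$ be the closed set of pairs $(x_0,x)$, with $x_0\ge0$, for which

$$\ell_\sigma=1-g_\sigma^{\mathrm T}x-x_0(e_\sigma+\epsilon\rho)$$

is nonnegative on $Z_\sigma$ for all $\sigma$. If $x_0>0$, then $1\ge x_0F(x/x_0)\ge\kappa(\|x\|+\epsilon x_0)$. If $x_0=0$, then $1\ge\lim_{a\to\infty}G(ax)/a\ge\kappa\|x\|$. So $B$ is compact.

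We check that each such $\ell_\sigma$ is mild on $Z_\sigma$. Where $\rho>0$, the defining equations have independent gradients and $Z_\sigma$ is a graph over an open subset of $\Omega$.

If $x_0=0$, then $g_\sigma^{\mathrm T}x=1$ at any zero, so $\rho>0$ there. By (a) the zeros are nondegenerate, and hence finite in number.

If $x_0>0$ and a zero exists, we rescale and consider $F(x)-g_\sigma^{\mathrm T}x-e_\sigma-\epsilon\rho=\min_u\Psi$. A zero with $\rho=0$ would give $G\ge F(x)$ everywhere, making $G$ constant on the ball around $x$. So $\rho>0$ at every zero, and the minimum over $u$ is attained uniquely and nondegenerately. Mildness now follows from (b).

Theorem 2 gives one $D$ for all of $B$ and all $\sigma$. If $F(x)\le t$, then $t>0$ and $(1/t,x/t)\in B$. Multiplying the certificates by $t$ yields (6). □

### 2.2. The worst-case implementation errors

Condition (b) will follow from the next proposition. It uses the fact that $\|x+u\|^2$ is affine in $u$ on the sphere $\|u\|=\epsilon$.

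**Proposition 2.** *Let $S$ be a symmetric matrix of order $n\ge2$, let $c,d,x\in\mathbb R^n$, and let $e_0,d_0,\Gamma,\beta\in\mathbb R$. With $s=\sqrt{\|y\|^2+\beta^2}$, put*

$$\varphi(y)=e_0-y^{\mathrm T}Sy+2c^{\mathrm T}y-\Gamma s^2-2(d^{\mathrm T}y+d_0)s.\tag{7}$$

*Suppose that $\varphi\ge0$ on the sphere $\|y-x\|=\epsilon$ and that $s>0$ at its zeros there. Assume one of the following.*

*(i) No eigenvector of $S$ is orthogonal to $c$.*

*(ii) $d=0$, $d_0\ne0$, and $\dim(E\cap c^\perp)\le1$ for every eigenspace $E$ of $S$.*

*Then $\varphi$ is mild on the sphere.*

**Proof.** Write $y=x+u$. On the sphere,

$$s^2=\beta^2+\|x\|^2+\epsilon^2+2x^{\mathrm T}u.\tag{8}$$

Substitute (8) in (7), and let $u$ be a zero. After we add $\nu(\|u\|^2-\epsilon^2)$ with a suitable multiplier $\nu$, the function is stationary at $u$. With $\lambda=d^{\mathrm T}y+d_0$, this reads

$$(\nu I-S)u=(S+\alpha I)x-c+sd,\qquad\alpha=\Gamma+\lambda/s.\tag{9}$$

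Taking the inner product of (9) with $h$ gives

$$Sh=\nu h,\quad x^{\mathrm T}h=d^{\mathrm T}h=0\quad\Longrightarrow\quad c^{\mathrm T}h=0.\tag{10}$$

*The nullity.* Near $u$, the sphere consists of the points $u+h-\|h\|^2u/(2\epsilon^2)+O(\|h\|^4)$ with $h\perp u$. Using

$$\sqrt{s^2+2p}=s+\frac ps-\frac{p^2}{2s^3}+\frac{p^3}{2s^5}+O(p^4),$$

we find that the value of $\varphi$ at such a point is

$$h^{\mathrm T}Hh-\epsilon^{-2}\|h\|^2\,u^{\mathrm T}Hh+s^{-3}(x^{\mathrm T}h)^2\,\tilde d^{\mathrm T}h+O(\|h\|^4),$$

where

$$H=\nu I-S+\lambda s^{-3}xx^{\mathrm T}-s^{-1}(dx^{\mathrm T}+xd^{\mathrm T}),\qquad\tilde d=d-\lambda s^{-2}x.$$

The kernel of the Hessian is $N=\{h\perp u:Hh\in\mathbb Ru\}$. Since $\varphi\ge0$, the cubic term vanishes on $N$:

$$\epsilon^{-2}\|h\|^2\,u^{\mathrm T}Hh=s^{-3}(x^{\mathrm T}h)^2\,\tilde d^{\mathrm T}h,\qquad h\in N.$$

Suppose that $\dim N\ge2$. Then $\|h\|^2$ is irreducible over $\mathbb R$ on $N$, so it cannot divide a nonzero product of real linear forms. Both sides therefore vanish identically. Hence $Hh=0$ on $N$, and either $x$ or $\tilde d$ is orthogonal to $N$.

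It follows that $N$ contains some $h\ne0$ orthogonal to both $x$ and $d$. Any such $h$ satisfies $Sh=\nu h$, and so $c^{\mathrm T}h=0$ by (10). This contradicts (i). Under (ii), $\tilde d$ is $x$ times a nonzero scalar, so every $h\in N$ is of this kind. Then $N\subseteq E\cap c^\perp$ for an eigenspace $E$, again a contradiction.

*There are finitely many values of $s$.* Consider all complex $(u,\nu,s)$ with $s\ne0$ that satisfy (8), (9) and $u^{\mathrm T}u=\epsilon^2$. By Chevalley's theorem, their values of $s$ form a finite or cofinite subset of $\mathbb C$. It suffices to show that these values are bounded.

Suppose that $s\to\infty$ along a sequence, and let $\|u\|$ denote the Hermitian norm. By (8), $\|u\|\to\infty$ and $s=o(\|u\|)$. Also $\alpha=o(\|u\|)$, so the right side of the first equation in (9) is $o(\|u\|)$. Along a subsequence, then, $\nu\to a$ and $u/\|u\|\to v$, where $Sv=av$, $v\ne0$ and $v^{\mathrm T}v=0$. This is impossible if $v$ is a complex multiple of a real vector, which we now show.

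Under (i) all eigenvalues are simple, so the assertion is immediate. Under (ii) the right side of (9) is $k+(d_0/s)x$, with $k$ real and fixed. Let $E$ be the eigenspace of $a$, and let a subscript denote projection onto it. The components of $u$ outside $E$ stay bounded, while $x^{\mathrm T}u\to\infty$. Hence $x_E\ne0$. The identity

$$(\nu-a)u_E=k_E+(d_0/s)x_E$$

now shows that $v$ is a multiple of $k_E$ if $k_E\ne0$, and of $x_E$ otherwise.

*There are at most two zeros for each $s$.* Let $u$ and $u'=u+h$ be distinct real zeros with the same $s$, with multipliers $\nu$ and $\nu'$. By (8), $x^{\mathrm T}h=0$. If $s$ is frozen in (7), then $\varphi+\nu(\|u\|^2-\epsilon^2)$ becomes a quadratic function. It vanishes at both points, and by (9) its gradient at $u$ is $2\alpha x$. Thus $h^{\mathrm T}(\nu I-S)h=0$. The same holds for $\nu'$, so $\nu=\nu'$.

Subtracting the two instances of (9) places $h$ in the subspace

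$$W=\{h\perp x:(\nu I-S)h=s^{-1}(d^{\mathrm T}h)x\}.$$

By (10), every nonzero vector of $W\cap d^\perp$ is an eigenvector for $\nu$ orthogonal to $c$. Either hypothesis therefore gives $\dim W\le1$. A line meets the sphere at most twice. □

We also record a simple observation. If $y$ maximizes the convex function $G$ over a ball centered at $x$, then every subgradient of $G$ at $y$ is a multiple of $y-x$. Therefore

$$\text{for }n\ge2,\quad\partial G(y)\text{ has empty interior at every such }y.\tag{11}$$

### 2.3. Perturbations bounded in the Frobenius norm

Let $\mathcal U$ be the ball of radius $\gamma>0$ in a unitarily invariant norm, normalized to agree with the Frobenius norm on matrices of rank one. Such a norm dominates the spectral norm, and a perturbation of rank one is worst. As in [7], we obtain

$$G(y)=\|Ay-b\|+\gamma\sqrt{\|y\|^2+\beta^2}\tag{12}$$

with $\beta=1$. Separate bounds on $\Delta A$ and $\Delta b$ give (12) with $\beta=0$, plus a constant [6].

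**Theorem 3.** *Let $A$ have full column rank, and let $G$ be given by (12), with $\gamma>0$ and $\beta\ge0$. Then (1) has an exact semidefinite counterpart for every $b$ and every $\epsilon>0$.*

**Proof.** Put $S=A^{\mathrm T}A$ and $c=A^{\mathrm T}b$. We first remove rotational symmetries. Let $N_1,\dots,N_k$ be the nonzero spaces $E\cap c^\perp$, where $E$ runs over the eigenspaces of $S$. Let $K$ be the orthogonal complement of their sum. Choose unit vectors $a_i\in N_i$, and set

$$L=K+\operatorname{span}(a_1,\dots,a_k),\qquad\pi(y)=y_K+\sum_i\|y_{N_i}\|a_i.$$

Let $F_L$ be defined like $F$, with $x$ and $u$ restricted to $L$.

Both $G$ and $F$ are invariant under orthogonal maps of each $N_i$. Hence $F(x)=F(\pi x)\ge F_L(\pi x)$. Since $\pi$ is 1-Lipschitz, we also have $G(x+u)=G(\pi(x+u))\le F_L(\pi x)$ for $\|u\|\le\epsilon$. So $F(x)=F_L(\pi x)$. As $F_L$ is convex and even in each $a_i$-coordinate, $F(x)\le t$ holds if and only if

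$$F_L\Bigl(x_K+\sum_i\tau_ia_i\Bigr)\le t\quad\text{for some }\tau_i\ge\|x_{N_i}\|.$$

It is thus enough to treat $F_L$. The space $L$ is $S$-invariant and contains $c$, so we may assume that $\dim(E\cap c^\perp)\le1$ for every $E$. If $n=1$, then $F(x)=\max G(x\pm\epsilon)$ has a second-order cone representation. We therefore assume $n\ge2$.

Now (5) holds with a single $\sigma$ and

$$\Omega=\{(w,z,z_0):\|w\|=1,\ \|z\|^2+z_0^2=1\},\qquad g=A^{\mathrm T}w+\gamma z,\qquad e=\gamma\beta z_0-b^{\mathrm T}w.$$

We have $G(y)\ge\gamma\|y\|$, and $G$ is strictly convex on every line that misses the origin. Condition (a) holds because $x\ne0$ implies $Ax\ne0$, and a nonzero linear function has a nondegenerate maximum on a sphere.

For (b), put $t=F(x)$. At a zero of $\Psi$, the point $y=x+u$ maximizes $G$ over the ball. By (11) and the rank assumption, both $r=\|Ay-b\|$ and $s=\sqrt{\|y\|^2+\beta^2}$ are positive. So $\omega$ is determined by $u$ and is a nondegenerate minimizer of $\Psi(\cdot,u)$. It remains to show that $t-G$ is mild on the sphere.

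The function

$$\varphi=(t-\gamma s)^2-r^2=(t-G)(t-G+2r)$$

has the same zeros and nullities as $t-G$. It has the form (7) with $\Gamma=-\gamma^2$, $d=0$ and $d_0=\gamma t>0$. Proposition 2(ii) applies, and Proposition 1 completes the proof. □

In particular, Theorem 3 covers the robust Yule–Walker problem of [16, Section 3] whenever its nominal matrix has full column rank.

### 2.4. Interval uncertainty

This case needs none of the tools above, and we include it for completeness.

**Proposition 3.** *If $\mathcal U$ is a polytope, in particular a box, then (1) has an exact semidefinite counterpart.*

**Proof.** The residual norm is convex in the data, so it suffices to consider the vertices of $\mathcal U$. Impose (2) at each vertex, with a separate multiplier for each. □

### 2.5. Independent Euclidean uncertainty in each row

Let the $i$th row of $\Delta A$ have norm at most $\gamma_i$, and let $\|\Delta b\|\le\epsilon_b$. The perturbation of $b$ adds the constant $\epsilon_b$ to $F$, so we may take $\epsilon_b=0$. Write $r=Ay-b$, $s=\|y\|$ and $\gamma=(\gamma_1,\dots,\gamma_m)^{\mathrm T}$. Then

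$$G(y)=\Bigl(\sum_{i=1}^m(|r_i|+\gamma_is)^2\Bigr)^{1/2}.$$

**Theorem 4.** *Suppose that all $\gamma_i$ are positive and that no eigenvector of $A^{\mathrm T}A$ is orthogonal to $A^{\mathrm T}b$. Then the row-wise model has an exact semidefinite counterpart for every $\epsilon>0$ and $\epsilon_b\ge0$.*

For $m\ge n$, the hypothesis on $(A,b)$ holds outside a proper algebraic subset of the data space.

**Proof.** As before, we may assume $n\ge2$. Formula (5) holds with $\Sigma=\{\pm1\}^m$, $\Omega=\{(w,z):\|w\|=\|z\|=1\}$, and

$$g_\sigma^{\mathrm T}y+e_\sigma=w^{\mathrm T}p,\qquad p=\sigma\circ r+(z^{\mathrm T}y)\gamma.\tag{13}$$

Also $G(y)\ge\|\gamma\|\,\|y\|$, and $G$ is strictly convex on lines that miss the origin.

Suppose that $y\ne0$ and that $(\sigma,w,z)$ attains $G(y)$. Since $|p_i|\le|r_i|+\gamma_is$, equality must hold for every $i$. This forces $z=\pm y/s$. Expression (13) is unchanged when $\sigma,w,z$ all change sign, so it suffices to examine $z=y/s$. In that case $p_i=|r_i|+\gamma_is>0$ and $w=p/\|p\|$.

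At this point the Hessian of (13) on $\Omega$ is block diagonal, with blocks $-\|p\|I$ and $-s(\gamma^{\mathrm T}w)I$. The maximum is therefore nondegenerate. Applied with $b=0$, this argument proves (a). Moreover, as $y$ varies nearby, the local maximum value is

$$G_\sigma(y)=\|\sigma\circ r+s\gamma\|.$$

For (b), put $t=F(x)$. The value $G(0)$ is attained in (13) for some $\sigma$, some $w\ge0$ and every $z$. Since $\gamma^{\mathrm T}w>0$, the set $\partial G(0)$ contains a ball. By (11), no worst-case point $y$ equals $0$. In view of the two preceding paragraphs, it suffices to show that $t-G_\sigma$ is mild on the sphere for each $\sigma$.

We have $G_\sigma\le G\le t$ there, and

$$t^2-G_\sigma^2=t^2-\|Ay-b\|^2-\|\gamma\|^2s^2-2s\,(\sigma\circ\gamma)^{\mathrm T}(Ay-b)$$

has the form (7) with $S=A^{\mathrm T}A$ and $c=A^{\mathrm T}b$. Since $t+G_\sigma>0$, Proposition 2(i) gives the required mildness. Proposition 1 completes the proof. □

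## 3. Independent uncertainty in groups of rows

Partition the rows of $(A,b)$ into groups $(A_i,b_i)$, and require $\|(\Delta A_i,\Delta b_i)\|_{\mathrm F}\le\gamma$ for each group. With $r_i=\|A_iy-b_i\|$ and $s=\sqrt{1+\|y\|^2}$, we get

$$G(y)^2=\sum_i(r_i+\gamma s)^2.$$

We show that the preceding theorems do not extend to this model. Semidefinite representability is preserved by affine images and preimages and by passage to the dual cone [8]. Dualizing twice shows that it is also preserved by taking the closed conic hull. We need the following theorem of Scheiderer [19].

**Theorem 5.** *Every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull is not semidefinite representable.*

By duality, there is an $N$ for which the cone $\mathcal P_N$ of nonnegative polynomial functions of degree at most $N$ on the unit sphere of $\mathbb R^3$ is not semidefinite representable.

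**Theorem 6.** *There are data with five groups of rows, each $A_i$ of full column rank, such that for $\epsilon=\sqrt2$ and every $\gamma>0$ problem (1) has no exact semidefinite counterpart.*

**Proof.** Fix $N$ as above. Let $y=(v,U)$, where $v\in\mathbb R^3$ and $U$ is a complex square matrix with rows $U_0,\dots,U_N$. We regard $y$ as a real vector. Put

$$L_0U=\Bigl(\sqrt{\tfrac{N-j}N}\,U_j\Bigr)_{j=0}^{N-1},\qquad L_1U=\Bigl(\sqrt{\tfrac{j+1}N}\,U_{j+1}\Bigr)_{j=0}^{N-1},$$

so that $\|L_0U\|_{\mathrm F}^2+\|L_1U\|_{\mathrm F}^2=\|U\|_{\mathrm F}^2$. The Hermitian equation

$$\bigl[\operatorname{tr}\bigl(L_jU(L_kU)^*\bigr)\bigr]_{j,k=0,1}=\frac12\begin{bmatrix}1+v_3&v_1-\mathrm iv_2\\v_1+\mathrm iv_2&1-v_3\end{bmatrix}\tag{14}$$

amounts to four real equations $q_1(y)=\dots=q_4(y)=0$ of degree at most two. Let $V$ be their solution set on the sphere $\|y\|^2=2$.

On $V$, taking traces in (14) gives $\|U\|_{\mathrm F}=1$, and hence $\|v\|=1$. The right side of (14) is then $aa^*$ for a unit vector $a=(a_0,a_1)\in\mathbb C^2$. Given $\|U\|_{\mathrm F}=1$, equation (14) is equivalent to $a_1L_0U=a_0L_1U$. Solving this recurrence shows that $V$ consists of the pairs

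$$(v,\ \xi(a)\eta^*),\qquad\|v\|=\|\eta\|=1,\qquad\xi(a)=\Bigl(\tbinom Nj^{1/2}a_0^{N-j}a_1^j\Bigr)_{j=0}^N.$$

Note that $\|\xi(a)\|=1$.

Set $q_5=-(q_1+\dots+q_4)$. For small $\delta>0$, each $s^2+\delta q_i$ is a positive definite quadratic form in $(y,1)$. It therefore equals $\|A_iy-b_i\|^2$ for some invertible square matrix $(A_i,b_i)$. These are our five groups.

Since $\sum_ir_i^2=5s^2$, the Cauchy–Schwarz inequality gives $G\le\sqrt5(1+\gamma)s$, with equality exactly where all $q_i$ vanish. The maximizers of $G$ over $\|y\|\le\sqrt2$ are thus the points of $V$. At these points the two smooth functions have the same gradient, namely $\kappa y$ with $\kappa=\sqrt{5/3}\,(1+\gamma)$. By Danskin's formula,

$$F'(0;h)=\kappa\max_{y\in V}y^{\mathrm T}h.$$

Suppose that the epigraph of $F$ is semidefinite representable. Then so is its tangent cone at $(0,F(0))$, which is the epigraph of $F'(0;\cdot)$. Restrict to directions $h=(0,I-E)$ with $E$ Hermitian, and to the level $\kappa$. It follows that

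$$\mathcal E=\{E:\|(I-E)\xi(a)\|\le1\text{ for all unit }a\}$$

is semidefinite representable.

Every $E\in\mathcal E$ satisfies $\xi(a)^*E\xi(a)\ge0$ for all unit $a$. Conversely, if these inequalities are strict, a small positive multiple of $E$ lies in $\mathcal E$. The closed conic hull of $\mathcal E$ is therefore

$$\{E:\xi(a)^*E\xi(a)\ge0\text{ for all unit }a\}.$$

The entries of $\xi(a)\xi(a)^*$ span the same space as the products of $N$ entries of $aa^*$. By (14), the entries of $aa^*$ span the affine functions of $v$. So the functions $\xi(a)^*E\xi(a)$ are exactly the real polynomial functions of degree at most $N$ on $\|v\|=1$. Thus $\mathcal P_N$ is a linear image of a semidefinite representable cone, a contradiction. □

## 4. Conclusions

Data uncertainty and implementation errors can be treated together by semidefinite programming without conservatism in all three models of [16]. The Frobenius norm model requires full column rank, and the row-wise model requires positive radii and generic data. In these two models, once rotational symmetries are removed, the worst-case errors are finite in number and degenerate in at most one direction. Theorem 2 turns this property into certificates of bounded degree. With five independently perturbed groups of rows, an exact counterpart can fail to exist.

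Our compactness argument gives no bound on the degree, and we make no claim of computational efficiency. The main question left open is whether the Frobenius norm model has an exact counterpart of polynomial size. We have also not settled weighted Frobenius norms, nongeneric data in the row-wise model, or partitions into two, three or four groups of rows.
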